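# Minimax Causal Inference on Sequential Treatments via Covariate-Assisted Tensor Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

The tensorized history-restricted marginal structural model of Gao, Chen, Zhang and Yang (2025) represents potential outcomes as a low-rank tensor whose subject loadings depend on baseline covariates. Its known error bound does not vanish at a fixed time horizon and contains the fourth power of the largest inverse propensity weight. We prove a bound, for an estimator with sequentially capped weights, in which the sieve dimension replaces the number of subjects and the largest weight enters at most linearly. No incoherence or mixing condition is needed, and a subject's outcomes may be arbitrarily dependent. For bounded outcomes, balanced ranks and a fixed positivity constant, a matching lower bound gives the minimax risk up to constants for every sample size, history length and range of serial dependence. Finally, a polynomial-time convex estimator also improves on the earlier bound.

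## 1 Introduction

In a longitudinal observational study, the treatment given at one visit responds to earlier measurements and affects later ones. *Marginal Structural Models* (MSMs) handle this feedback by inverse probability of treatment weighting (Robins, 2000). In a *history-restricted* MSM (HRMSM), only the last $k$ treatments act on the outcome (Neugebauer et al., 2007). Mandal and Parkes (2019) arranged the potential outcomes of $N$ subjects, $T$ times and $K=2^k$ regimes in a low-rank tensor and proved that a weighted fit is consistent.

Gao et al. (2025) considered a mean tensor $\mathcal Y^*$ of Tucker rank $(r_1,r_2,r_3)$ whose subject loadings are approximated by $d$ basis functions of the baseline covariates. Their Theorem 1 bounds $\|\widehat{\mathcal Y}-\mathcal Y^*\|_F^2/(NT)$ by a constant multiple of
$$
\frac{L_0^2\Lambda}{Np_{\min}}\ \vee\ \frac{k^2\bar r\,(N\vee T)\Lambda}{NT\,p_{\min}^2}\left\{\sigma^2\frac{p_{\max}^2}{p_{\min}^2}\vee L_0^2\right\}.\tag{1}
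$$
Here $L_0$ bounds the entries of $\mathcal Y^*$, $\sigma$ is the noise level, $\Lambda=\log(N+T+K)$ and $\bar r=r_1r_2r_3/\max_jr_j$. The propensity scores lie between $\delta$ and $1-\delta$, and $p_{\min}=\delta^k$, $p_{\max}=(1-\delta)^k$. The bound is at least of order $1/T$, however informative the covariates are. Its proof uses incoherent loadings, independent noise and near independence of distant treatments, and it concerns the global solution of a nonconvex problem.

Under uniform sampling, near-optimal completion rates are known (Xia et al., 2021), and side information can remove a dimension from the rate (Li and Ng, 2026). These results do not cover confounded, overlapping treatment windows. Zhou et al. (2026) analyze a weighted Tucker estimator for spatial data, and their bound retains the factor $p_{\max}^2/p_{\min}^4$. To our knowledge, (1) is the best available bound for the tensorized HRMSM.

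We make three contributions: 1) we prove an oracle inequality that improves (1) without the three conditions above; 2) we prove a matching lower bound; and 3) we show that a convex program also improves (1). For example, suppose that outcomes and ranks are bounded, $\delta<1/2$ is fixed, $NTp_{\min}\ge d+T$, and potential outcomes at least $\tau$ periods apart are independent. The minimax risk is then of exact order
$$
\frac{d+T+1/p_{\max}}{NT\,p_{\min}}+\frac{K\tau d}{NT}.\tag{2}
$$
We also determine the rate for smaller samples, in which some regimes are never observed.

Section 2 states the assumptions, Section 3 defines the estimators, and Section 4 gives their guarantees. Section 5 discusses what remains open. The proofs are in the Appendix.

## 2 Causal inference with sequential treatments

### 2.1 Notation and causal assumptions

We condition on the baseline covariates. Subjects are independent but need not be identically distributed. Subject $i$ receives binary treatments $A_{i,s}$, $s=2-k,\dots,T$, so that each time $t=1,\dots,T$ has a full window. The history $H_{i,s}$ contains everything recorded on the subject before $A_{i,s}$, and $H_{i,T+1}$ is the complete record. The potential outcomes form a tensor $\mathcal Y\in\mathbb R^{N\times T\times K}$, and $\Omega_{i,t,l}=1\{A_{i,(t-k+1):t}=l\}$ for $l\in\{0,1\}^k$.

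**Assumption 1 (History restriction and consistency).** The observed outcome is $Y_{i,t}=\sum_l\Omega_{i,t,l}\mathcal Y_{i,t,l}$.

**Assumption 2 (Sequential randomization and positivity).** For some $0<\delta\le1/2$,
$$\mathbb P(A_{i,s}=1\mid H_{i,s},\mathcal Y_{i,:,:})=e_s(H_{i,s})\in[\delta,1-\delta].$$

This is the usual full-data form of sequential randomization (van der Laan and Robins, 2003), and we read Assumption 3 of Gao et al. in this sense. Their printed version lists outcomes only up to the current time. Taken literally, it lets $A_{i,t-1}$ depend on the noise at time $t$, in which case weighting does not identify $\mathcal Y^*$.

### 2.2 Marginal structural models

The target is $\mathcal Y^*=\mathbb E\mathcal Y$. An MSM restricts only this mean, so we allow dependence in $\mathcal E=\mathcal Y-\mathcal Y^*$.

**Assumption 3 (Noise).** Each entry satisfies $\mathbb E\exp(u\mathcal E_{i,t,l})\le\exp(u^2\sigma^2/2)$ for all real $u$. For some integer $1\le\tau\le T$, the families $(\mathcal E_{i,s,:})_{s\le t}$ and $(\mathcal E_{i,s,:})_{s\ge t+\tau}$ are independent for all $i,t$.

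Independent noise has $\tau=1$, and $\tau=T$ permits any dependence within a subject. If $|\mathcal Y_{i,t,l}|\le B$, Hoeffding's lemma allows $\sigma=B$.

## 3 Tensor completion with capped weights

### 3.1 Preliminaries

We write $\mathcal M_j$ for mode-$j$ unfolding, $\times_j$ for the mode-$j$ product and $\|\cdot\|_{\max}$ for the largest absolute entry. The symbol $\|\mathcal X\|_*$ denotes the matrix nuclear norm of $\mathcal M_1(\mathcal X)$. Constants $c,C>0$ are universal, and $n=NT$.

Let $\Phi\in\mathbb R^{N\times d}$ be the sieve matrix, normalized to have orthonormal columns. The choice $\Phi=I_N$ gives the model without covariates. Let $\mathfrak B$ be the set of tensors $\mathcal X$ with $\|\mathcal X\|_{\max}\le B$ whose mode-1 fibers lie in the range of $\Phi$. Let $\mathfrak T\subset\mathfrak B$ contain those of multilinear rank at most $(r_1,r_2,r_3)$. As usual, $r_1\le d$, $r_2\le T$, $r_3\le K$, and each rank is at most the product of the other two.

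Put
$$\rho=2\sqrt{\delta(1-\delta)},\qquad g=2/\rho,\qquad \kappa=\min\{k,(1-\rho)^{-1}\}.$$
For fixed $\delta<1/2$, $\kappa$ is bounded in $k$. In particular, $\kappa<18$ whenever $\delta\le1/3$.

Let $w_1\ge\dots\ge w_K$ list the numbers $\delta^{-j}(1-\delta)^{j-k}$, $0\le j\le k$, each repeated $\binom kj$ times. Our rates are expressed through $\Psi(a,b)=\Psi_1(a)+\Psi_2(b)$, where
$$
\Psi_1(a)=\max_{1\le m\le K}\min\Big(m,\frac{aw_m}{n}\Big),\qquad \Psi_2(b)=\sum_{m=1}^K\min\Big(1,\frac{bw_m}{n}\Big).
$$
Since $w_1=1/p_{\min}$ and $\sum_mw_m=1/(p_{\min}p_{\max})$,
$$
\Psi(a,b)\le\frac{a+b/p_{\max}}{np_{\min}},\quad\text{with equality if } np_{\min}\ge a\vee b.\tag{3}
$$

### 3.2 Sequentially capped weights

Let $\pi_{i,s}$ be the conditional probability of the treatment actually received at time $s$, and let $W_i(s,t]=\prod_{u=s+1}^t\pi_{i,u}^{-1}$. The usual weight is $W_{i,t}=W_i(t-k,t]$. For a level $M>0$, define
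$$
R_{i,t}=\max_{0\le j\le k}g^jW_i(t-k,t-j],\qquad \widetilde W_{i,t}=W_{i,t}\min(1,2M/R_{i,t}).
$$
Equivalently,
$$
\widetilde W_{i,t}=W_{i,t}\wedge\min_{0\le j\le k}2Mg^{-j}W_i(t-j,t].\tag{4}
$$
Thus the running product is held below a geometrically increasing boundary. We use levels of the form
$$M(a,b)=\min\{n\Psi_1(a)/a,\ n/b\}.$$
The cap is inactive when $np_{\min}\ge a\vee b$.

Weight truncation is classical (Ionides, 2008) and yields minimax estimators of a policy value in bandits (Ma et al., 2022). Capping a running product at a geometric boundary is the idea behind the recency-bounded traces of Daley et al. (2023). Here the growth rate $g$ makes overlapping windows decorrelate, while changing the worst-case truncation bias only by constants in its size and level.

Unknown propensity scores are cross-fitted. We split the subjects into two fixed folds and compute $\widehat\pi_{i,s}$ from a model fitted on the fold not containing $i$. Let $\widehat W_{i,t}$ be (4) with $\widehat\pi$ in place of $\pi$.

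### 3.3 Estimators

Form the pseudo-outcomes $\mathcal Z_{i,t,l}=\widehat W_{i,t}\Omega_{i,t,l}Y_{i,t}$, and let $D=r_1r_2r_3+r_1d+r_2T$. The Tucker estimator and the convex estimator are
$$
\widehat{\mathcal Y}\in\arg\min_{\mathcal X\in\mathfrak T}\|\mathcal X-\mathcal Z\|_F^2,\qquad\text{with }M=M(D,r_3),\tag{5}
$$
$$
\widehat{\mathcal Y}_{\rm cvx}=\arg\min_{\mathcal X\in\mathfrak B}\big\{\|\mathcal X-\mathcal Z\|_F^2+\gamma\|\mathcal X\|_*\big\},\qquad\text{with }M=M(r_1d,r_1T).\tag{6}
$$
Fitting a full array of pseudo-outcomes follows Koltchinskii et al. (2011) and Mandal and Parkes (2019). It differs from the weighted loss of Gao et al. and needs no restricted strong convexity.

## 4 Statistical guarantee

Fix $0\le\varepsilon\le1$. Let $\mathcal A$ be the event that $\|\mathcal Y\|_{\max}\le B$ and that both fitted propensity models satisfy $|\log(\widehat\pi/\pi)|\le\varepsilon/k$ at all times, histories and treatment values. With known propensity scores, $\varepsilon=0$.

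**Theorem 1.** *Under Assumptions 1–3, for every $x\ge1$, with probability at least $\mathbb P(\mathcal A)-3e^{-x}$,*
$$
\begin{aligned}
\frac{\|\widehat{\mathcal Y}-\mathcal Y^*\|_F^2}{n}\le C\bigg[&\inf_{\mathcal X\in\mathfrak T}\frac{\|\mathcal X-\mathcal Y^*\|_F^2}{n}+\kappa B^2\Big\{\Psi(D,r_3)+\frac{Mx}{n}\Big\}\\
&+\sigma^2xK\,\frac{\min\{dT,\ r_1(T+\tau d)\}}{n}+\varepsilon^2\frac{\|\mathcal Y\|_F^2}{n}\bigg].
\end{aligned}
$$
*Moreover, $M\le1/p_{\min}$ and $M/n\le\Psi(D,r_3)/D$.*

The four terms come from approximation, missing counterfactuals, outcome noise and propensity estimation. Serial dependence enters only the third term, where it is not multiplied by an inverse propensity. In the model of Gao et al., the theorem takes the following form.

**Corollary 1.** *Suppose also that $\mathcal E$ has independent entries and $\|\mathcal Y^*\|_{\max}\le L_0$. Take $B=L_0+4\sigma\sqrt\Lambda$ and suppose $\mathcal Y^*\in\mathfrak T$. Outside an event of probability at most $6(N+T+K)^{-3}$, whenever the propensity models have accuracy $\varepsilon/k$,*
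$$
\frac{\|\widehat{\mathcal Y}-\mathcal Y^*\|_F^2}{NT}\le C\kappa(L_0^2+\sigma^2\Lambda)\frac{D+r_1T+r_3/p_{\max}+\Lambda}{NT\,p_{\min}}+C\varepsilon^2K(L_0^2+\sigma^2).\tag{7}
$$

**Remark 1 (Comparison with the earlier bound).** We have $r_j\le\bar r$, $r_1r_2r_3\le\bar r(N\vee T\vee K)$ and $1/p_{\max}\le K\le1/p_{\min}$. Hence the first term of (7) never exceeds a constant multiple of (1). This holds even for $\Phi=I_N$, which requires no sieve approximation.

The proof of (1) uses a sparse logistic model with bounded regressors and coefficient error of order $(\Lambda/N)^{1/2}$. That accuracy corresponds to $\varepsilon\asymp k(\Lambda/N)^{1/2}$, for which the second term of (7) is also dominated by (1). If this quantity exceeds one, the zero tensor already attains (1).

For fixed $k$, $\delta$ and ranks, and ignoring logarithms, the rate improves from $1/N+1/T$ to $1/N+d/(NT)$. The factor multiplying the subject and time dimensions falls from $k^2p_{\max}^2/p_{\min}^4$ to $\kappa/p_{\min}$ in the noise term.

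We next show that Theorem 1 is sharp. Let $\mathfrak R$ be the minimax value of $\mathbb E\|\widehat{\mathcal X}-\mathcal Y^*\|_F^2/n$ over all laws satisfying Assumptions 1–3 with $\|\mathcal Y\|_{\max}\le B=\sigma$ and $\mathcal Y^*\in\mathfrak T$. The estimator $\widehat{\mathcal X}$ is arbitrary and may use the true propensity scores.

**Theorem 2.** *Let $r=r_1\wedge r_2$ and*
$$
\mathfrak R_0=B^2\Big\{\Psi\big(r(d+T),r_3\big)+\frac{Kd}{N}\min\Big(1,\frac{r\tau}{T}\Big)\Big\}.
$$

*(a) If $\Phi$ spans the indicators of $d$ strata whose sizes differ by at most one, then $\mathfrak R\ge c\,\mathfrak R_0$.*

*(b) If $r_1\vee r_2\le C_1r$ and $r_1r_2r_3\le C_1r(d+T)$, then for every $\Phi$ the estimator (5) has risk at most $CC_1\kappa\,\mathfrak R_0$.*

Part (b) covers all bounded ranks, and also $r_1=r_2=r_3\le\sqrt{d+T}$. There is no sample size condition and no logarithmic factor. Formula (2) follows from (3).

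**Remark 2 (Smooth loadings).** Take bounded outcomes, known propensity scores, and fixed $k$, $\delta$ and ranks. If the approximation term is $O(d^{-2\alpha})$, choose $d\asymp(NT/\tau)^{1/(2\alpha+1)}$, provided this is at most $N$. Theorem 1 then gives the rate $\{\tau/(NT)\}^{2\alpha/(2\alpha+1)}+1/N$, which vanishes at a fixed horizon.

Gao et al. (2025, Remark 3) leave a gap between their statistical guarantee and their algorithm. Our last result gives a guarantee for a computable estimator. Write $V=\sum_m(w_m\wedge M)$.

**Theorem 3.** *Under Assumptions 1–3, fix $x\ge1$ and take*
$$\gamma^2=C_0\{\kappa B^2(dM+TV)+\sigma^2xK(T+\tau d)\}$$
*for a sufficiently large universal $C_0$. Then $\widehat{\mathcal Y}_{\rm cvx}$ satisfies the probability bound of Theorem 1, with $\Psi(r_1d,r_1T)$ replacing $\Psi(D,r_3)$ and $r_1(T+\tau d)$ replacing the minimum.*

**Remark 3 (Computation).** Problem (6) is strongly convex and can be solved to any prescribed accuracy in time polynomial in $N,T,K$. In the setting of Corollary 1, it attains (7) with numerator $r_1(d+T/p_{\max})+\Lambda$, which again improves (1). For bounded ranks and fixed $x$, its bound in the setting of Theorem 2 is $O(\kappa\mathfrak R_0)$ whenever $T$ is bounded. The same holds if $np_{\min}\ge d+T$ and $T/p_{\max}=O(d+T)$.

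## 5 Discussion

We have determined how covariates, positivity and serial dependence jointly govern the recovery of the potential outcomes tensor. Some questions remain open. The bounds in Theorem 2 differ by $\kappa$, which can be as large as $k$ when $\delta$ approaches $1/2$, and they need not match for very unbalanced ranks. The lower bound uses tensors supported on rare regimes, so imposing incoherence might permit a better dependence on $k$. We also do not know whether the minimax rate is attainable in polynomial time outside the cases in Remark 3.

## References

Catoni, O. and Giulini, I. (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.

Daley, B., White, M., Amato, C. and Machado, M. C. (2023). Trajectory-aware eligibility traces for off-policy reinforcement learning. *International Conference on Machine Learning*.

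Gao, C., Chen, H., Zhang, A. R. and Yang, S. (2025). Causal inference on sequential treatments via tensor completion. arXiv:2511.15866.

Ionides, E. L. (2008). Truncated importance sampling. *Journal of Computational and Graphical Statistics*, 17, 295–311.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Koltchinskii, V., Lounici, K. and Tsybakov, A. B. (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *The Annals of Statistics*, 39, 2302–2329.

Li, J. and Ng, M. K. (2026). Tensor completion using subspace information. arXiv:2609.24501.

Ma, C., Zhu, B., Jiao, J. and Wainwright, M. J. (2022). Minimax off-policy evaluation for multi-armed bandits. *IEEE Transactions on Information Theory*, 68.

Mandal, D. and Parkes, D. (2019). Weighted tensor completion for time-series causal inference. arXiv:1902.04646.

Neugebauer, R., van der Laan, M. J., Joffe, M. M. and Tager, I. B. (2007). Causal inference in longitudinal studies with history-restricted marginal structural models. *Electronic Journal of Statistics*, 1, 119–154.

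Robins, J. M. (2000). Marginal structural models versus structural nested models as tools for causal inference. In *Statistical Models in Epidemiology, the Environment, and Clinical Trials*, 95–133. Springer.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Laan, M. J. and Robins, J. M. (2003). *Unified Methods for Censored Longitudinal Data and Causality*. Springer.

Xia, D., Yuan, M. and Zhang, C.-H. (2021). Statistically optimal and computationally efficient low rank tensor completion from noisy entries. *The Annals of Statistics*, 49, 76–99.

Zhivotovskiy, N. (2024). Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. *Electronic Journal of Probability*, 29.

Zhou, X., Reich, B. J. and Yang, S. (2026). Spatial causal tensor completion for multiple exposures and outcomes. arXiv:2603.16854.

## Appendix

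## A1 Proofs

### A1.1 Proof of Theorem 1

Rescale the outcomes so that $B=1/3$. If a fitted propensity model violates the accuracy condition, replace it in the analysis by the true model. This replacement depends only on the training fold and changes nothing on $\mathcal A$. By (4), $|\log(\widehat W_{i,t}/\widetilde W_{i,t})|\le\varepsilon$.

In Steps 1 and 2 we condition on $\mathcal Y$, with $\|\mathcal Y\|_{\max}\le B$. Then
$$|\mathcal Z_{i,t,l}|\le\widetilde W_{i,t}\Omega_{i,t,l},\qquad \widetilde W_{i,t}\le2M.$$

Let $\mathcal F_{i,s}$ be generated by $\mathcal Y$, the data of the other fold, the data of subjects preceding $i$ in its own fold, and $H_{i,s+1}$. By independence of subjects, Assumption 2 and iterated conditioning, every treatment string $\boldsymbol a$ satisfies
$$
\mathbb E\big[W_i(s,t]\,1\{A_{i,(s+1):t}=\boldsymbol a\}\mid\mathcal F_{i,s}\big]=1,\qquad\text{so}\qquad \mathbb E\big[W_i(s,t]\mid\mathcal F_{i,s}\big]=2^{t-s}.\tag{A1}
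$$

A *block* $\beta=(i,b)$ consists of the pairs $(i,t)$ with $(b-1)k<t\le bk\wedge T$. Put $\mathcal H_\beta=\mathcal F_{i,(b-2)k+1}$, so that $\mathcal H_\beta\subset\mathcal F_{i,t-k}$ for all $(i,t)\in\beta$. For these pairs define
$$\bar{\mathcal Z}_{i,t,l}=\mathbb E(\mathcal Z_{i,t,l}\mid\mathcal H_\beta),\qquad \Xi=\mathcal Z-\bar{\mathcal Z}.$$

**Step 1: bias of the weights.** Let $\nu(u)=\#\{m:w_m>u\}$. The lemmas stated in this subsection are proved in Section A2.

**Lemma A1.** *Fix a subject and omit its index.*

*(a) For $u>0$, $\ \mathbb E[W_t1\{R_t>u\}\mid\mathcal F_{t-k}]\le4\nu(u/2)$.*

*(b) If $j=|t-t'|<k$ and $s\le(t\wedge t')-k$, then*
$$\mathbb E(\widetilde W_t\widetilde W_{t'}\Omega_{t,l}\mid\mathcal F_s)\le2M\rho^j,\qquad \mathbb E(\widetilde W_t\widetilde W_{t'}\mid\mathcal F_s)\le8V\rho^j.$$

Let $b_{i,t,l}=\mathbb E\{(W_{i,t}-\widetilde W_{i,t})\Omega_{i,t,l}\mid\mathcal H_\beta\}$. By (A1), $0\le b_{i,t,l}\le1$. Lemma A1(a) with $u=2M$ gives $\sum_lb_{i,t,l}\le4\nu(M)$. Since $|\widehat W-\widetilde W|\le2\varepsilon W$, we have $|\bar{\mathcal Z}_{i,t,l}-\mathcal Y_{i,t,l}|\le|\mathcal Y_{i,t,l}|(b_{i,t,l}+2\varepsilon)$. Hence
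$$
\|\bar{\mathcal Z}-\mathcal Y\|_F^2\le8B^2n\nu(M)+8\varepsilon^2\|\mathcal Y\|_F^2.\tag{A2}
$$

**Step 2: fluctuation due to treatment assignment.** We use the variational method with Gaussian perturbations, following Catoni and Giulini (2017) and Zhivotovskiy (2024). The next lemma adapts it to the linear process generated by overlapping windows.

**Lemma A2.** *There is a universal $c_0>0$ with the following property. Fix $0<\lambda\le c_0/(\kappa M)$ and a nonrandom law $\mathsf P$ on $\mathbb R^{N\times T\times K}$. There are random numbers $v_{i,t,l}\ge0$ with*
$$v_{i,t,l}\le C\kappa M,\qquad \sum_lv_{i,t,l}\le C\kappa V,\tag{A3}$$
*such that, with probability at least $1-e^{-x}$,*
$$
\lambda\langle\Xi,\Delta\rangle\le\mathbb E_{\Theta\sim\mathsf Q}\|\Theta\|_v^2+4\,{\rm KL}(\mathsf Q\|\mathsf P)+4x,\qquad \|\Theta\|_v^2=\sum_{i,t,l}v_{i,t,l}\Theta_{i,t,l}^2.
$$
*This holds simultaneously for all $\Delta$ with $\|\Delta\|_{\max}\le1$ and all laws $\mathsf Q$ with mean $\lambda\Delta$ under which $\Theta$ is a polynomial of degree at most four in independent Gaussian variables.*

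Let $\Delta$ be a difference of two elements of $\mathfrak T$. Then $\|\Delta\|_{\max}\le1$ and
$$\Delta=\mathcal G\times_1\Phi U_1\times_2U_2\times_3U_3,\qquad\|\mathcal G\|_F=\|\Delta\|_F.$$
Here $U_j$ has $2r_j$ columns, obtained by padding an orthonormal system with zeros. Set $(q_1,q_2,q_3)=(d,T,V/M)$.

Let $\mathsf P$ be the law of $\Theta=\mathcal G'\times_1\Phi U_1'\times_2U_2'\times_3U_3'$ when all entries of the factors are independent centered Gaussians, with variance $1/(\kappa M)$ in $\mathcal G'$ and $1/q_j$ in $U'_j$. Obtain $\mathsf Q$ by shifting the means to $\lambda\mathcal G$ and $U_j$. Its mean is $\lambda\Delta$, and data processing gives
$$
{\rm KL}(\mathsf Q\|\mathsf P)\le\tfrac12\kappa M\lambda^2\|\Delta\|_F^2+r_1d+r_2T+r_3V/M.
$$

For a fixed vector $y$, we have $\mathbb E_{\mathsf Q}\|U_j'y\|^2\le2\|y\|^2$ for $j=1,2$. For the regime mode, (A3) gives
$$
\mathbb E_{\mathsf Q}\sum_lv_{i,t,l}(U_3'y)_l^2=\sum_lv_{i,t,l}\big\{(U_3y)_l^2+\|y\|^2/q_3\big\}\le C\kappa M\|y\|^2.
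$$
Integrating out the factors one at a time therefore yields
$$\mathbb E_{\mathsf Q}\|\Theta\|_v^2\le C\kappa M\,\mathbb E_{\mathsf Q}\|\mathcal G'\|_F^2\le C(\kappa M\lambda^2\|\Delta\|_F^2+r_1r_2r_3).$$
Take $\lambda=c_1/(\kappa M)$ with $c_1$ small. With probability at least $1-e^{-x}$, all such $\Delta$ satisfy
$$
\langle\Xi,\Delta\rangle\le\tfrac18\|\Delta\|_F^2+C\kappa(DM+r_3V+Mx).\tag{A4}
$$

**Step 3: outcome noise.** This step is unconditional. Let $E=\Phi^\intercal\mathcal M_1(\mathcal E)$.

**Lemma A3.** *For $x\ge1$, with probability at least $1-2e^{-x}$,*
$$\|E\|_{\rm op}^2\le C\sigma^2xK(T+\tau d),\qquad\|E\|_F^2\le C\sigma^2xKdT.$$

The matrix $\mathcal M_1(\Delta)$ has rank at most $2r_1$, and its columns lie in the range of $\Phi$. Thus
$$
\langle\mathcal E,\Delta\rangle\le\min\big(\|E\|_F,\sqrt{2r_1}\|E\|_{\rm op}\big)\|\Delta\|_F.\tag{A5}
$$

**Step 4: conclusion.** For $M=M(a,b)$ we claim that
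$$
M\le w_1,\qquad aM/n\le\Psi_1(a),\qquad bV/n\le\Psi_2(b),\qquad\nu(M)\le\Psi(a,b).\tag{A6}
$$
The first three inequalities follow from the definitions. If $M=n/b$, then $\nu(M)\le\Psi_2(b)$. Otherwise $M=n\Psi_1(a)/a$. In that case, if $m=\nu(M)\ge1$, then $aw_m/n>\Psi_1(a)$, and the definition of $\Psi_1$ forces $m\le\Psi_1(a)$.

For $\mathcal X\in\mathfrak T$, put $\Delta=\widehat{\mathcal Y}-\mathcal X$. Optimality in (5) gives
$$
\|\Delta\|_F^2\le2\langle\mathcal Z-\mathcal X,\Delta\rangle=2\big\langle\Xi+\mathcal E+(\bar{\mathcal Z}-\mathcal Y)+(\mathcal Y^*-\mathcal X),\Delta\big\rangle.
$$
Apply (A4) to the first term, (A5) to the second, and Cauchy–Schwarz to the other two. After absorbing multiples of $\|\Delta\|_F^2$, we obtain
$$
\|\Delta\|_F^2\le C\Big\{\kappa(DM+r_3V+Mx)+\|E\|_F^2\wedge r_1\|E\|_{\rm op}^2+\|\bar{\mathcal Z}-\mathcal Y\|_F^2+\|\mathcal Y^*-\mathcal X\|_F^2\Big\}.
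$$
The theorem follows from (A2), (A6), Lemma A3 and the triangle inequality, after undoing the rescaling. ∎

### A1.2 Proof of Corollary 1

A union bound gives $\mathbb P(\|\mathcal Y\|_{\max}>B)\le2nKe^{-8\Lambda}\le2e^{-5\Lambda}$. A sub-Gaussian variable $\zeta$ with variance proxy $\sigma^2$ satisfies
$$\mathbb E\exp\{\zeta^2/(4\sigma^2)\}\le\sqrt2.\tag{A7}$$
By independence and Markov's inequality, $\|\mathcal E\|_F^2\le C\sigma^2(nK+\Lambda)\le C\sigma^2nK$ outside an event of probability $e^{-3\Lambda}$. Apply Theorem 1 with $\tau=1$ and $x=3\Lambda$, and use (3) and $K\le1/p_{\min}$. ∎

### A1.3 Proof of Theorem 2

**Part (b).** The estimator (5) does not depend on $x$, so we may integrate the tail bound of Theorem 1. Since $D\le2C_1r(d+T)$,
$$\Psi(D,r_3)\le2C_1\Psi(r(d+T),r_3).$$
Also $\min\{dT,r_1(T+\tau d)\}\le r_1T+d\min(T,r_1\tau)$, so only the term $Kr_1/N$ remains to be absorbed. The weights of complementary strings have product $g^{2k}$, and therefore $w_{K/2}\ge g^k\ge K$. Taking $m=K/2$ gives $\Psi_1(r(d+T))\ge rK/(2N)$, as required.

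**Part (a).** We use Assouad's method (Tsybakov, 2009, Chapter 2). Let the treatments be independent Bernoulli$(\delta)$ variables, independent of $\mathcal Y$. Label the regimes so that regime $m$ has probability $1/w_m$.

Given disjoint cells $\mathcal C_j$ of tensor indices and signs $\omega_j$, set
$$\mathcal Y^*=B\sum_j\omega_j\eta_j1_{\mathcal C_j}.$$
The outcomes are generated from independent $\{-B,B\}$-valued variables with these means. Suppose that the expected number of distinct variables observed in $\mathcal C_j$ is at most $n_j$, and take $\eta_j=\frac14\min(1,n_j^{-1/2})$.

Two laws that differ only in $\omega_j$ have Kullback–Leibler divergence at most
$$n_j\eta_j\log\frac{1+\eta_j}{1-\eta_j}\le3n_j\eta_j^2\le\frac3{16}.$$
By Pinsker's inequality, any estimate of $\omega_j$ errs with probability at least $1/4$ when the signs are uniform. If the average of $\widehat{\mathcal X}$ over $\mathcal C_j$ has the wrong sign, its squared error on that cell is at least $B^2\eta_j^2|\mathcal C_j|$. Provided that all these tensors lie in $\mathfrak T$, it follows that
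$$
n\mathfrak R\ge cB^2\sum_j|\mathcal C_j|\min(1,1/n_j).\tag{A8}
$$

We apply (A8) to four families of cells. All groups are formed as evenly as possible. In the first three families, every tensor entry has its own independent variable.

*Subject loadings.* Fix $m\le K$ and divide the times into $r$ groups. Use the $rd$ cells
$$(\text{stratum})\times(\text{time group})\times\{1,\dots,m\}.$$
The ranks are at most $(r,r,1)$. Each cell has size at least $cnm/(rd)$, and we may take $n_j=|\mathcal C_j|/w_m$. Thus $\mathfrak R\ge cB^2\min(m,rdw_m/n)$.

*Time loadings.* Divide the strata into $r$ groups, and use the cells (group of strata) $\times$ (single time) $\times\{1,\dots,m\}$. The same calculation gives $\mathfrak R\ge cB^2\min(m,rTw_m/n)$. Maximizing both bounds over $m$ yields $\mathfrak R\ge cB^2\Psi_1(r(d+T))$.

*Regime loadings.* Divide the strata into $r_1$ groups and the times into $r_2$ groups. Merge the resulting $r_1r_2$ rectangles into $r_3$ sets $S$, each of size at least $n/(16r_3)$. Use all cells $S\times\{m\}$, with $n_j=|S|/w_m$. The ranks are at most $(r_1,r_2,r_3)$, and (A8) gives $\mathfrak R\ge cB^2\Psi_2(r_3)$.

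*Serial dependence.* Cut time into $\lceil T/\tau\rceil$ intervals of length at most $\tau$, and merge them into $J=r\wedge\lceil T/\tau\rceil$ groups. For each subject and interval, use one variable as the outcome at all times in the interval and under all regimes. Assumption 3 then holds.

The cells (stratum) $\times$ (group of intervals) $\times$ (all regimes) partition the $nK$ entries. The ranks are at most $(J,J,1)$, and we may take $n_j=8n/(dJ\tau)$. Since $J\tau\ge\min(r\tau,T)$ and $d\le N$, we obtain $\mathfrak R\ge cB^2(Kd/N)\min(1,r\tau/T)$.

Combining these bounds proves (a). ∎

### A1.4 Proof of Theorem 3

Keep the conventions of Section A1.1. Only Step 2 needs a new argument, for which we use a Gaussian version of Maurey's sparsification.

Put $q=d+TV/M$ and $\alpha=\{q/(\kappa M)\}^{1/2}$. Under $\mathsf P$, draw an integer $J\ge1$ with probability $2^{-J}$ and set
$$\mathcal M_1(\Theta)=\alpha\sum_{j=1}^J\Phi y_jz_j^\intercal,$$
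where $y_j\in\mathbb R^d$ and $z_j\in\mathbb R^{TK}$ have independent $\mathcal N(0,1/q)$ entries.

Let $\Delta$ be a difference of two elements of $\mathfrak B$. Write the singular value decomposition $\lambda\Phi^\intercal\mathcal M_1(\Delta)=\sum_as_a\boldsymbol u_a\boldsymbol v_a^\intercal$. Under $\mathsf Q$, fix $J=\lfloor\lambda\|\Delta\|_*/\alpha\rfloor+1$, and shift $(y_j,z_j)$ by
$$\sum_a\{s_a/(\alpha J)\}^{1/2}\zeta_{a,j}\,(\boldsymbol u_a,\boldsymbol v_a),$$
where the $\zeta_{a,j}$ are new independent standard Gaussians. Then $\Theta$ is a quadratic Gaussian polynomial with mean $\lambda\Delta$.

Both shifts have squared length $h_j=\sum_as_a\zeta_{a,j}^2/(\alpha J)$, with $\mathbb Eh_j\le1$ and $\mathbb Eh_j^2\le3$. Convexity of the divergence gives ${\rm KL}(\mathsf Q\|\mathsf P)\le J(\log2+q)$. Given the $\zeta$'s, the vectors $y_j$ and $z_j$ are independent. By (A3), for every $i$,
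$$
\mathbb E(\|y_j\|^2\mid\zeta)\le h_j+1,\qquad \mathbb E\Big\{\sum_{t,l}v_{i,t,l}(z_j)_{t,l}^2\,\Big|\,\zeta\Big\}\le C\kappa\Big(Mh_j+\frac{TV}{q}\Big)\le C\kappa M(h_j+1).
$$
The $J$ summands of $\Theta$ are independent, so
$$\mathbb E_{\mathsf Q}\|\Theta\|_v^2\le\|\lambda\Delta\|_v^2+C\kappa M\alpha^2J\le C(\kappa M\lambda^2\|\Delta\|_F^2+qJ).$$
Moreover, $qJ\le q+\lambda\sqrt{\kappa Mq}\,\|\Delta\|_*$. Lemma A2 with $\lambda=c_1/(\kappa M)$ now gives, uniformly in $\Delta$,
$$
\langle\Xi,\Delta\rangle\le\tfrac18\|\Delta\|_F^2+C\sqrt{\kappa Mq}\,\|\Delta\|_*+C\kappa M(q+x).
$$
Also $\langle\mathcal E,\Delta\rangle\le\|E\|_{\rm op}\|\Delta\|_*$. Take $\mathcal X\in\mathfrak T$ and $\Delta=\widehat{\mathcal Y}_{\rm cvx}-\mathcal X$. Optimality in (6), Lemma A3 and the choice of $\gamma$ imply
$$
\tfrac34\|\Delta\|_F^2\le2\langle\bar{\mathcal Z}-\mathcal Y+\mathcal Y^*-\mathcal X,\Delta\rangle+\gamma\big(\|\Delta\|_*+\|\mathcal X\|_*-\|\mathcal X+\Delta\|_*\big)+C\kappa M(q+x).
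$$

We finish with the standard nuclear norm decomposition. Obtain $\Delta_2$ by projecting $\mathcal M_1(\Delta)$ off both the row space and the column space of $\mathcal M_1(\mathcal X)$, and let $\Delta_1=\Delta-\Delta_2$. Then $\|\mathcal X+\Delta_2\|_*=\|\mathcal X\|_*+\|\Delta_2\|_*$, and $\mathcal M_1(\Delta_1)$ has rank at most $2r_1$. The expression multiplying $\gamma$ is therefore at most $2\|\Delta_1\|_*\le2\sqrt{2r_1}\|\Delta\|_F$. Consequently,
$$\|\Delta\|_F^2\le C\big\{\|\bar{\mathcal Z}-\mathcal Y\|_F^2+\|\mathcal Y^*-\mathcal X\|_F^2+r_1\gamma^2+\kappa Mx\big\}.$$
Now apply (A2) and (A6) with $(a,b)=(r_1d,r_1T)$. ∎

## A2 Proofs of the lemmas

### A2.1 Proof of Lemma A1

(a) Let $p_{\boldsymbol a}$ be the probability of the string $\boldsymbol a$ under independent Bernoulli$(\delta)$ draws. Define
$$\phi_j(y)=\sum_{\boldsymbol a\in\{0,1\}^j}(y-up_{\boldsymbol a}/2)_+.$$
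For $\pi\in[\delta,1-\delta]$,
$$
\pi\phi_j\Big(\frac y\pi\Big)+(1-\pi)\phi_j\Big(\frac y{1-\pi}\Big)=\sum_{\boldsymbol a}\big\{(y-\pi up_{\boldsymbol a}/2)_++(y-(1-\pi)up_{\boldsymbol a}/2)_+\big\}\le\phi_{j+1}(y).
$$
The inequality holds because the middle expression is convex in $\pi$ and equals $\phi_{j+1}(y)$ at both endpoints. Hence $G_s=\phi_{t-s}(W(t-k,s])$, $t-k\le s\le t$, is a nonnegative supermartingale. It starts at $\phi_k(1)\le\nu(u/2)$.

The probabilities of complementary strings of length $j$ have product $g^{-2j}$, so at least half of the strings satisfy $p_{\boldsymbol a}\le g^{-j}$. It follows that $\phi_j(y)\ge2^jy/4$ whenever $g^jy>u$.

Let $\varsigma$ be the first $s\in[t-k,t]$ with $g^{t-s}W(t-k,s]>u$, and set $\varsigma=\infty$ if there is none. By (A1) and optional stopping, conditionally on $\mathcal F_{t-k}$,
$$
\mathbb E[W_t1\{R_t>u\}]=\mathbb E\big[2^{t-\varsigma}W(t-k,\varsigma]\,1\{\varsigma\le t\}\big]\le4\,\mathbb E[G_\varsigma1\{\varsigma\le t\}]\le4\nu(u/2).
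$$

(b) First let $t'=t-j$. We have $W(t-k,t']\le g^{-j}R_t$ and $\widetilde W_tR_t=W_t(R_t\wedge2M)$. Therefore
$$\widetilde W_{t'}\widetilde W_t\le\big\{g^{-j}W(t'-k,t-k]\big\}\,W_t(R_t\wedge2M).$$
The factor in braces is $\mathcal F_{t-k}$-measurable and has mean $\rho^j$ given $\mathcal F_s$. By (A1), $\mathbb E\{W_t(R_t\wedge2M)\Omega_{t,l}\mid\mathcal F_{t-k}\}\le2M$. By (a),
$$\mathbb E\{W_t(R_t\wedge2M)\mid\mathcal F_{t-k}\}\le\int_0^{2M}4\nu(u/2)\,du=8V.$$
This proves both inequalities when $t'\le t$.

The second inequality is symmetric in $t$ and $t'$. For the first with $t'=t+j$, (4) and (A1) give $\mathbb E(\widetilde W_{t'}\mid\mathcal F_t)\le2M\rho^j$, while $\mathbb E(\widetilde W_t\Omega_{t,l}\mid\mathcal F_s)\le1$. ∎

### A2.2 Proof of Lemma A2

Let $C_*=8\cdot9^4+1$ and
$$\psi(y)=\max\{-1,\min(y,1)\}+(C_*-1)\min(y^2,1).$$
Then $|\psi(y)|\le C_*\min(|y|,1)$ and $\psi(y)\le y+C_*y^2$. We first show that every Gaussian polynomial $\zeta$ of degree at most four satisfies
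$$
|\mathbb E\zeta|\le1\quad\Longrightarrow\quad\mathbb E\psi(\zeta)\ge\mathbb E\zeta.\tag{A9}
$$
Put $m_2=\mathbb E\zeta^2$. Clipping to $[-1,1]$ lowers the mean by at most $\min(2,m_2)$. Gaussian hypercontractivity gives $\mathbb E\zeta^4\le9^4m_2^2$ (Janson, 1997, Chapter 5). By the Paley–Zygmund inequality, $\mathbb P(\zeta^2\ge m_2/2)\ge1/(4\cdot9^4)$. Thus $\mathbb E\min(\zeta^2,1)\ge\min(2,m_2)/(C_*-1)$, which proves (A9).

For a block $\beta$, define
$$
S_\beta=\sum_{(i,t)\in\beta}\widetilde W_{i,t},\qquad s_\beta=C_*^{-1}+\lambda S_\beta,\qquad\xi_\beta(\Theta)=\sum_{(i,t)\in\beta}\sum_l\mathcal Z_{i,t,l}\Theta_{i,t,l},
$$
and let $\chi_\beta(\Theta)=s_\beta\psi\{\xi_\beta(\Theta)/s_\beta\}$. The bounds on $\psi$ give
$$\chi_\beta\le\xi_\beta+C_*^2\xi_\beta^2,\qquad|\chi_\beta|\le\min(C_*|\xi_\beta|,\ 1+C_*\lambda S_\beta).$$
Put $f(S)=Se^{C_*\lambda S}$. Using $e^z\le1+z+z^2e^{|z|}/2$ and then Cauchy–Schwarz, we get
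$$
e^{\chi_\beta}\le1+\xi_\beta+3C_*^2\xi_\beta^2e^{C_*\lambda S_\beta}\le1+\xi_\beta+3C_*^2f(S_\beta)\sum_{(i,t)\in\beta}\sum_l\widetilde W_{i,t}\Omega_{i,t,l}\Theta_{i,t,l}^2.\tag{A10}
$$
Accordingly, set $v_{i,t,l}=3C_*^2\,\mathbb E\{\widetilde W_{i,t}\Omega_{i,t,l}f(S_\beta)\mid\mathcal H_\beta\}$.

To verify (A3), take $c_0=1/(16C_*)$. Add the terms of $S_\beta$ in order of their distance from $t$. After time $t'$ has been added, the partial sum is at most $2M(2|t-t'|+1)$. Since $f(0)=0$ and $f'(S)\le e^{2C_*\lambda S}$, telescoping gives
$$f(S_\beta)\le2\sum_{(i,t')\in\beta}\widetilde W_{i,t'}\,e^{|t-t'|/(2\kappa)}.$$
Moreover, $\sum_{j=0}^{k-1}\rho^je^{j/(2\kappa)}\le3\kappa$. This is immediate when $\kappa=k$, and otherwise follows from $\rho\le e^{-1/\kappa}$. Lemma A1(b) now yields (A3).

Split the blocks into four families according to the fold and the parity of $b$. Order each family by subject and then by time. Within a family the fields $\mathcal H_\beta$ increase, and the variables of each block are measurable with respect to the next block's field. By (A10), for fixed $\Theta$, the contribution of each family to
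$$F(\Theta)=\sum_\beta\chi_\beta(\Theta)-\langle\bar{\mathcal Z},\Theta\rangle-\|\Theta\|_v^2$$
has exponential moment at most one. Hölder's inequality gives $\mathbb Ee^{F(\Theta)/4}\le1$.

By Fubini's theorem and Markov's inequality, $\int e^{F/4}d\mathsf P\le e^x$ with probability at least $1-e^{-x}$. On this event, the Donsker–Varadhan inequality $\mathbb E_{\mathsf Q}h\le{\rm KL}(\mathsf Q\|\mathsf P)+\log\int e^h\,d\mathsf P$ gives
$$\mathbb E_{\mathsf Q}F\le4\,{\rm KL}(\mathsf Q\|\mathsf P)+4x$$
for all the laws $\mathsf Q$ in the lemma at once.

Finally, $|\xi_\beta(\lambda\Delta)|\le\lambda S_\beta\le s_\beta$. With the data held fixed, (A9) applies to $\xi_\beta(\Theta)/s_\beta$ and gives $\mathbb E_{\mathsf Q}\chi_\beta(\Theta)\ge\xi_\beta(\lambda\Delta)$. Summing over blocks,
$$\mathbb E_{\mathsf Q}F\ge\lambda\langle\Xi,\Delta\rangle-\mathbb E_{\mathsf Q}\|\Theta\|_v^2.$$
The last two displays prove the lemma. ∎

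### A2.3 Proof of Lemma A3

Fix a unit vector $u\in\mathbb R^d$. Because subjects are independent and $\|\Phi u\|=1$, every coordinate of $E^\intercal u$ is sub-Gaussian with variance proxy $\sigma^2$.

Cut time into consecutive intervals of length $\tau$, the last possibly shorter. By (A7) and Jensen's inequality, the subvector $z$ belonging to any one interval satisfies $\mathbb E\exp\{\|z\|^2/(4\sigma^2\tau K)\}\le\sqrt2$. Intervals of the same parity are independent, so Cauchy–Schwarz gives
$$
\mathbb E\exp\Big\{\frac{\|E^\intercal u\|^2}{8\sigma^2\tau K}\Big\}\le2^{\lceil T/\tau\rceil/4}\le e^{T/\tau}.
$$

A union bound over a $1/2$-net of the unit sphere with at most $5^d$ points gives
$$\|E\|_{\rm op}^2\le32\sigma^2K\{T+\tau(d\log5+x)\}$$
with probability at least $1-e^{-x}$. Jensen's inequality over the $d$ coordinate vectors gives $\mathbb E\exp\{\|E\|_F^2/(8\sigma^2\tau Kd)\}\le e^{T/\tau}$. Hence
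$$\|E\|_F^2\le8\sigma^2Kd(T+\tau x)$$
with probability at least $1-e^{-x}$. The lemma follows since $\tau\le T$ and $x\ge1$. ∎
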